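\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\E}{E}

\title{How short can a confidence interval for the Poisson intensity parameter of a finite range Gibbs point process be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Poisson intensity parameter of a stationary Gibbs point process of finite range can be estimated in a window $\Lambda$ at the rate $|\Lambda|^{-1/2}$ without specifying the interaction. We study confidence intervals which keep their level for every interaction of a given range and every boundary condition. For every stationary Gibbs process with this range, their length is at least of order $\log\log|\Lambda|/|\Lambda|$ along a subsequence of windows. In dimension $d\ge2$, we construct a stationary ergodic process for which an exact conditional interval attains this bound, up to any prescribed factor tending to infinity. The example has a many-body interaction, on which no local stability is imposed.
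\end{abstract}

\section{Introduction}

A Gibbs point process in $\R^d$ is specified by its Papangelou conditional intensity, see \cite{MW}. In the stationary case this function can be written
\[
\lambda(u,\bx)=\beta\,\widetilde\lambda(u,\bx)\quad\mbox{with}\quad\widetilde\lambda(u,\emptyset)=1 .
\]
Coeurjolly and Morsli \cite{CM} call $\beta$ the \emph{Poisson intensity parameter}, and estimate it knowing only a bound $R$ on the range of $\widetilde\lambda$. They divide the number of points with no neighbour within distance $R$ by the volume of the set of locations with no point within distance $R$. In growing cubes $\Lambda_n$ this ratio is asymptotically normal, and gives confidence intervals with length of order $|\Lambda_n|^{-1/2}$. Neither mixing nor local stability is needed.

We ask how far this rate can be improved within the same class of models. For the Poisson process it cannot be improved. However, an interval has a random length, and a single procedure, valid for the whole class, might return much shorter intervals for some processes. We call an interval \emph{honest} if it has the stated level for every interaction of range $R$ and every configuration outside the window. We show that for $d\geq2$ the best rate which honest intervals can reach, at a fixed stationary process, is
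\begin{equation}\label{eq:rate}
\frac{\log\log|\Lambda_n|}{|\Lambda_n|}
\end{equation}
up to a factor diverging arbitrarily slowly. More precisely, the length is never of smaller order than \eqref{eq:rate}. Conversely, given $\beta$, $R$ and $\omega_n\to\infty$, there is a stationary ergodic Gibbs process for which an explicit honest interval is shorter than $\omega_n$ times \eqref{eq:rate}, with probability tending to one. This process is built for the purpose and uses the absence of a local stability assumption. The interval is not tailored to it, and has length $O_P(|\Lambda_n|^{-1/2})$ for every stationary Gibbs process of range $R$.

Two lines of work are close to this question.

First, the ratio of \cite{CM} is a Takacs--Fiksel estimator. The asymptotic normality of such estimators is studied in \cite{CDDL}, and weight functions which reduce their variance are proposed in \cite{CGKW}. These improvements concern the constant in front of $|\Lambda_n|^{-1/2}$, and they require a parametric form for $\widetilde\lambda$.

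Second, faster rates are known for likelihood methods at a critical point. In the Curie--Weiss model with $n$ spins at the critical temperature, the maximum likelihood estimator of a vanishing external field converges at the rate $n^{-3/4}$ \cite{CG}. There the interaction is known and of mean-field type. We know of no earlier example of a faster rate for $\beta$ with an unspecified finite range interaction, nor of a lower bound like \eqref{eq:rate}.

Several of our tools are classical. The interval combines conditional tests in exponential families \cite[Chapter~4]{LR} with the factorization of Markov densities over connected components \cite{RK,BM}. The lower bound perturbs the model by an area-interaction term \cite{BvL} and uses a spectral square function estimate of the type found in \cite{JOR}. The idea of forcing a hierarchical structure by local rules comes from aperiodic tilings \cite{Rob}.

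Section~\ref{sec:back} sets out the model. Section~\ref{sec:main} defines the interval and states the results, and Section~\ref{sec:ex} explains how the example works. The proofs of the asymptotic results are in the appendices.

\section{Background and assumptions}\label{sec:back}

\subsection{Basic definitions and tools}

Configurations are locally finite subsets of $\R^d$. We write $\bx_\Lambda=\bx\cap\Lambda$, $n(\bx)$ for the number of points, $|\cdot|$ for the Lebesgue measure in any dimension, $\|\cdot\|$ for the Euclidean norm, $d(\cdot,\cdot)$ for the distance between sets and $B(u,r)$ for a closed ball. The canonical basis is $e_1,\dots,e_d$ and $\one=\sum_i e_i$.

Fix $R>0$. A measurable, translation invariant function $\lambda$ with values in $[0,\infty)$ is \emph{admissible}, with parameter $\beta>0$, if
\[
\lambda(u,\bx)=\lambda(u,\bx_{B(u,R)}),\qquad\lambda(u,\emptyset)=\beta,
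\]
and if there is a function $f$ on finite configurations with $f(\emptyset)=1$ and $f(\bx\cup u)=\lambda(u,\bx)f(\bx)$. Then
\begin{equation}\label{eq:mult}
f(\{u\})=\beta,\qquad f(\bx\cup\by)=f(\bx)f(\by)\quad\mbox{if }d(\bx,\by)>R.
\end{equation}

A point process $\bX$ is \emph{Gibbs in} a bounded set $\Lambda$ if, given $\bX_{\Lambda^c}$, the configuration $\bX_\Lambda$ has a density proportional to $\bx\mapsto f(\bx\cup\bY)$ with respect to the unit rate Poisson process on $\Lambda$. Here $\bY$ consists of the points of $\bX_{\Lambda^c}$ within distance $R$ of $\Lambda$. It is a \emph{Gibbs process} if it is Gibbs in every bounded Borel set. This is equivalent \cite{NZ} to the Georgii--Nguyen--Zessin (GNZ) formula
\[
\E\sum_{u\in\bX}h(u,\bX\setminus u)=\E\int h(u,\bX)\lambda(u,\bX)\,\dd u,\qquad h\ge0.
\]
As in \cite{CM}, we use the fact that a stationary Gibbs process is a mixture of ergodic Gibbs processes with the same $\lambda$; see \cite{Pre} and \cite[Chapter~14]{Geo}.

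\subsection{Main assumptions and discussion}

The bound $R$ is known, and $\alpha\in(0,1/2)$ is fixed. An interval $I=I(\bX_\Lambda)$ is \emph{honest in} $\Lambda$ if
\[
P(\beta\in I)\ge1-\alpha
\]
for every admissible $\lambda$ and every $\bX$ which is Gibbs in $\Lambda$ for $\lambda$.

Some uniformity of this kind is needed to make the question meaningful, since a constant estimator is perfect at one value of $\beta$. Our definition treats both $\widetilde\lambda$ and the unobserved configuration outside $\Lambda$ as nuisance parameters. It is stronger than coverage under stationary laws only. This strengthens the upper bounds below, and it is an assumption in the lower bound.

\section{Honest confidence intervals for $\beta$}\label{sec:main}

\subsection{Definition}

A \emph{cluster} of a configuration is a connected component of the graph joining points at distance at most $R$. Let $\Lambda$ be a cube and $\Lambda_{\ominus R}=\{u:B(u,R)\subseteq\Lambda\}$. A cluster of $\bX_\Lambda$ is \emph{inner} if it lies in $\Lambda_{\ominus R}$; it is then a cluster of $\bX$. Let $N$ be the number of inner clusters reduced to one point. This is the numerator of the estimator of \cite{CM}.

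Let $\bZ$ be the union of the clusters of $\bX_\Lambda$ which are not inner. Write the inner clusters with at least two points as $S_i+t_i$, $i=1,\dots,p$, where the \emph{shape} $S_i$ has its barycentre at the origin. Let $\cT$ be the $\sigma$-field generated by $\bZ$ and the unordered list of shapes.

For $j\geq0$, let $A_j$ be the set of all $(t_1,\dots,t_p,u_1,\dots,u_j)$ such that the sets $S_i+t_i$ and $\{u_i\}$ lie in $\Lambda_{\ominus R}$, at distance greater than $R$ from each other and from $\bZ$. We put $|A_0|=1$ if $p=0$. Only finitely many $A_j$ are nonempty. For $b>0$, let $\pi_b$ be the probability distribution on the integers with $\pi_b(j)\propto|A_j|b^j/j!$, and define
\begin{equation}\label{eq:I}
\widehat I_\Lambda=\big\{b>0:\ \pi_b([0,N])>\alpha/2\ \mbox{ and }\ \pi_b([N,\infty))>\alpha/2\big\}.
\end{equation}
This is an interval because $\pi_b$ is stochastically increasing in $b$. It depends only on $\bX_\Lambda$, $R$ and $\alpha$.

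\begin{proposition}\label{prop:exact}
Let $\bX$ be Gibbs in $\Lambda$ for an admissible $\lambda$. Given $\cT$ and $\bX_{\Lambda^c}$, the positions of the inner clusters, with the isolated points listed in random order, have a density proportional to $\beta^j/j!$ on $A_j$, $j\ge0$. In particular, $\widehat I_\Lambda$ is honest in $\Lambda$.
\end{proposition}

\begin{proof}
The Lebesgue measure on the coordinates of a cluster is the product of the Lebesgue measure on its position and of a measure on its shape. This proves the first claim, with $\beta=1$, for the unit rate Poisson process. By \eqref{eq:mult} and translation invariance,
\[
f(\bX_\Lambda\cup\bY)=\beta^N f(\bZ\cup\bY)\prod_{i=1}^pf(S_i),
\]
and the conditioning fixes every factor except $\beta^N$. This proves the claim in general. So $N$ has conditional law $\pi_\beta$, and each inequality in \eqref{eq:I} fails at $b=\beta$ with probability at most $\alpha/2$.
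\end{proof}

\subsection{Asymptotic properties}

Let $\Lambda_n=[-n,n]^d$ and $\widehat I_n=\widehat I_{\Lambda_n}$. Exact coverage costs nothing in terms of rate.

\begin{proposition}\label{prop:root}
For every stationary Gibbs process with admissible $\lambda$, we have $|\widehat I_n|=O_P(|\Lambda_n|^{-1/2})$.
\end{proposition}

The next two statements are our main results.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $d\geq1$, let $\bX$ be a stationary Gibbs process with admissible $\lambda$, and let $I_n$ be honest in $\Lambda_n$ for each $n$.

\noindent(i) For every $A>0$, $\liminf_nP(|I_n|\ge A/|\Lambda_n|)\ge1-2\alpha$.

\noindent(ii) Along $n=2^j$, with $j$ in a set of integers of density one,
\[
\liminf P\left(|I_n|\ge\frac{\beta\,|B(0,R/2)|}5\,\frac{\log\log|\Lambda_n|}{|\Lambda_n|}\right)\ge1-2\alpha.
\]
\end{proposition}

\begin{proposition}[Example]\label{prop:example}
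Let $d\ge2$, $\beta>0$, $R>0$ and $\omega_n\to\infty$. There exist an admissible $\lambda$ with parameter $\beta$, not required to be bounded, and a stationary ergodic Gibbs process for $\lambda$, with a hard core, such that
\[
P\left(\widehat I_n\subseteq\Big[\beta-\omega_n\frac{\log\log|\Lambda_n|}{2|\Lambda_n|},\ \beta+\omega_n\frac{\log\log|\Lambda_n|}{2|\Lambda_n|}\Big]\right)\longrightarrow1 .
\]
\end{proposition}

This process satisfies all the assumptions of \cite[Proposition~3.2]{CM}. The asymptotic variance given there is at least $\beta$, so the error of the ratio estimator is of exact order $|\Lambda_n|^{-1/2}$. The length of $\widehat I_n$ is almost the square of this error.

The proof of Proposition~\ref{prop:lower} uses coverage only for the models obtained by multiplying $f$ by an area-interaction term. The lower bound therefore persists if the interaction is known up to this one parameter.

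We do not know whether $\omega_n$ can be replaced by a large constant, nor what the best rate is for locally stable models. We also make no claim about the cost of computing \eqref{eq:I}.

\section{How the example works}\label{sec:ex}

This section is informal. By Proposition~\ref{prop:exact}, two operations change the weight of a configuration in a way which does not depend on $\widetilde\lambda$. Adding an isolated point multiplies it by $\beta$. Translating a cluster, however large, leaves it unchanged as long as the cluster meets no other.

Suppose that a large cluster, a \emph{piston}, lies inside another one, a \emph{frame}, and that a small translation of the piston uncovers $m$ cavities where isolated points can appear. If $\beta$ is replaced by $\beta e^h$, the odds of the translated position are multiplied by about $e^{chm}$. Let these odds be $p\ll1$ under the true $\beta$. Seeing the piston at rest then excludes all $h$ much larger than $\log(1/p)/m$.

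To have $m$ nearly proportional to $|\Lambda_n|$ for all $n$, the same cavities must serve at many scales. We arrange the pistons in a tree, where a piston of size $2^j$ pushes all its descendants when it moves. Most pistons remain at rest if the odds $p_j$ have a small sum, and $p_j=j^{-2}$ gives the iterated logarithm. A second tree, whose pistons cover cavities when they move, gives the other endpoint of the interval.

Finally, a Gibbs process always has defects, so one such machine can serve only finitely many scales. Each frame therefore contains many \emph{rooms}, which hold smaller machines. A machine of level $k$ has cavities in a small fraction of its volume only, and this is the origin of $\omega_n$.

\appendix

\section{Proofs of Propositions~\ref{prop:root} and~\ref{prop:lower}}

\begin{proof}[Proof of Proposition~\ref{prop:root}]
Call $z\in5R\Z^d$ \emph{free} if $B(z,2R)\subseteq\Lambda_n$ and if $\bX$ has no point in $B(z,2R)\setminus B(z,R/2)$ and at most one in $B(z,R/2)$. Let $K_n$ be the number of free sites and $\widetilde R=2R+5R\sqrt d$. Then
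\[
(5R)^dK_n\ge\big|\{u\in(\Lambda_n)_{\ominus\widetilde R}:\bX\cap B(u,\widetilde R)=\emptyset\}\big|.
\]
By the ergodic theorem, the right-hand side divided by $|\Lambda_n|$ tends to the probability that $B(0,\widetilde R)$ is empty under the ergodic component. This component is Gibbs, so the limit is positive. Thus $K_n/|\Lambda_n|$ is bounded, and bounded away from zero in probability.

Let $\cG\supseteq\cT$ be generated by the set of free sites and the configuration outside their balls $B(z,R/2)$. Given $\cG$, the variable $N$ is a constant plus a binomial variable $S$ with parameters $K_n$ and $\theta=\beta v_R/(1+\beta v_R)$, where $v_R=|B(0,R/2)|$. For $h=\pm A|\Lambda_n|^{-1/2}$, the variable $M(h)$ of Lemma~\ref{lem:aux} satisfies
\[
\log M(h)=K_n\big(\log(1-\theta+\theta e^h)-\theta h\big)-h(S-\theta K_n).
\]
The first term is equivalent to $A^2\theta(1-\theta)K_n/(2|\Lambda_n|)$. The second has $L^2$ norm at most a constant times $A$. We conclude by Lemma~\ref{lem:aux}, taking $\gamma$ small and then $A$ large.
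\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $U(\bx)=\bigcup_{u\in\bx}B(u,R/2)$. The function
\[
f_h(\bx)=f(\bx)\exp(h|U(\bx)|/v_R)
\]
defines an admissible $\lambda_h$ with parameter $\beta e^h$. Put $\Lambda_n^+=[-n-R,n+R]^d$ and
\[
\Delta_n=\frac{|U(\bX)\cap\Lambda_n^+|-|U(\bX)\cap(\Lambda_n^++4ne_1)|}{|\Lambda_n^+|}\in[-1,1].
\]
For $n\ge R$, the difference between $|\Lambda_n^+|\Delta_n$ and $|U(\bX_{\Lambda_n}\cup\bY)|$ is a function of $\bX_{\Lambda_n^c}$. So for $\theta>0$ and $h=\theta v_R/|\Lambda_n^+|$, the law
\[
\dd Q=\frac{e^{\theta\Delta_n}}{\E[e^{\theta\Delta_n}\mid\bX_{\Lambda_n^c}]}\,\dd P
\]
is Gibbs in $\Lambda_n$ for $\lambda_h$.

If $W>0$ has conditional expectation $\overline W$, then
\[
\E|W/\overline W-1|\le\E|1-\overline W|+\E|W-1|\le2\E|W-1|.
\]
Hence the total variation distance between $P$ and $Q$ is at most $\E|e^{\theta\Delta_n}-1|\le e^\theta\E|\Delta_n|$. By honesty, $P(\beta\in I_n)\geq1-\alpha$ and $Q(\beta e^h\in I_n)\ge1-\alpha$. Therefore
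\begin{equation}\label{eq:two}
P\big(|I_n|\ge\beta v_R\theta/|\Lambda_n^+|\big)\ge1-2\alpha-e^\theta(\E\Delta_n^2)^{1/2}.
\end{equation}

The indicator of $U(\bX)$ is a stationary random field, whose spectral measure $\mu$ has mass at most one. The Fourier transform of the uniform distribution on $\Lambda_n^+$ is bounded at $\xi$ by $\min(1,1/(n|\xi_1|))$. Also $|1-e^{4in\xi_1}|\le\min(2,4n|\xi_1|)$. Thus
\[
\E\Delta_n^2\le16\int\min\Big(n|\xi_1|,\frac1{n|\xi_1|}\Big)^2\mu(\dd\xi).
\]
This tends to zero by dominated convergence, and \eqref{eq:two} gives (i).

The sum of the integrand over $n=2^j$ is at most $8/3$, so $\sum_j\E\Delta_{2^j}^2<\infty$. The integers $j$ with $\E\Delta_{2^j}^2>1/j$ thus have summable reciprocals, and form a set of density zero. For the other $j$, take $\theta=\frac14\log j$. The last term of \eqref{eq:two} is then at most $j^{-1/4}$. Since $\log\log|\Lambda_{2^j}|\sim\log j$ and $|\Lambda_n^+|\sim|\Lambda_n|$, this gives (ii).
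\end{proof}

\section{Proof of Proposition~\ref{prop:example}}

By scaling, we take $R=1$. We may assume $\omega_n\le\log n$. We use four constants
\[
1\gg\kappa\gg\rho\gg\delta\gg\varepsilon>0,
\]
chosen in this order, each small enough in terms of $d$ and the previous choices. They are the same at all levels of the construction. We put $g=1+10\kappa$. The letters $c,C$ denote positive constants depending only on $d$.

Choose integers $J_0\ge1,J_1,\dots$ such that, for $k\geq1$ and with $r_k=J_{k-1}+k$,
\begin{equation}\label{eq:scales}
J_k\ge r_k+2k+10,\qquad\omega_n\ge k\,16^{kd}\quad\mbox{for all }n\ge2^{J_{k-1}}.
\end{equation}
Let $L_k=100(2^{J_k}+2)$ and $Q_k=[-100,L_k-100]^d$. In Sections~\ref{sec:trees}--\ref{sec:tune} the level $k\ge1$ is fixed, and we write $r,J$ for $r_k,J_k$.

\subsection{Two trees}\label{sec:trees}

For $x\in\Z^d\setminus\{0\}$, let $i(x)$ be the first index $i$ at which the $2$-adic valuation of $x_i$ is smallest. Draw an edge from $x$ to $x-e_{i(x)}$. For $x'\in2^j\Z^d$, the definition gives two facts.
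\begin{itemize}
\item[(a)] A path starting in $x'+[0,2^j)^d$ stays in this cube until it reaches $x'$.
\item[(b)] If $x'\ne0$, the path from $x'$ runs straight to $x'-2^je_{i(x')}$.
\end{itemize}
Suppose all the coordinates of $x$ are odd multiples of $2^j$. Then $i(x)=1$. Moreover $i(x+2^je_i)\ne i$ for every $i$, because $d\ge2$. By (a) and (b), the paths through $x$ are exactly those starting in $x+[0,2^j)^d$. We call such an $x\in[0,2^J)^d$ a \emph{root of order $j$} if $r+k\le j<J$. We call $0$ the root of order $J$.

A point $x\in\Z^d\cap[0,2^J)^d$ is \emph{active} if $x\in2^{r+k}\Z^d+[0,2^r)^d$. All roots are active. Let $\Gamma^+$ be the tree formed by the edges, viewed as segments, of the paths from the active points to $0$. Let $\Gamma^-$ be its image under the reflection $y\mapsto(2^J-\frac12)\one-y$.

The two trees are at distance at least $1/2$ in the supremum norm. This is clear for two edges along which a common coordinate is constant, since its values are an integer and a half-integer. Otherwise $d=2$, the edges are perpendicular, and they can be closer only if their midpoints coincide. For the edge from $x$ and the image of the edge from $x'$, this means $x+x'=2^J\one$. But then $i(x)=i(x')$, a contradiction.

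Consider the cubes $x'+[1,2^r-1]^d$ with $x'\in2^r\Z^d\cap[0,2^J)^d$. By (a) and (b), all but a proportion at most $2^{1-kd}$ of them are at distance at least $1/2$ from both trees, in the supremum norm. We call these cubes \emph{vacant}.

\subsection{Frame and pistons}

Dilate the whole picture by $100$. Add $[-5,5]^d$ to each edge to obtain a \emph{bar}. For each root $x$, add the \emph{knob} $100(x+\one)+[-20,20]^d$, which is centred at a leaf of the tree, and add its reflected copy on $\Gamma^-$. Let $T$ be the union of all bars and knobs. It is a union of cubes of the grid $5\Z^d$, and its two components are at distance at least $10$.

\emph{Solid pistons.} For each root $x\ne0$, cut the bar of the edge from $x$ at its middle, by removing an open slab of thickness $g$ perpendicular to $e_1$. Make the reflected cuts on $\Gamma^-$. The remaining pieces of $T$ are the solid pistons. On each tree there is one for each root, and it inherits the order of this root. Its \emph{parent} is the piece across the corresponding cut, and has a larger order. Every solid piston has width at least $100(2^r-1)$ in the direction $e_1$. We number all the pistons $1,\dots,\ell$.

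\emph{Cells.} For each active $x$ with $x_1$ even and $x_2$ odd, the edge from $x$ has direction $e_2$. On its bar, and also on the reflected bar, let $a$ be the centre of the face with outer normal $+e_1$. The point $q=a+(1+5\kappa)e_1$ is called a cell of the piston containing $a$. A piston of order $j$ and its descendants have together
\begin{equation}\label{eq:m}
m_j=2^{(j-k)d}/4
\end{equation}
cells.

\emph{Rooms.} If $k\ge2$, place in each dilated vacant cube a maximal regular array of open cubes of side $L_{k-1}+10$, separated by gaps of width $10$. These are the rooms. They are narrower than any piston. Since $r=J_{k-1}+k$, the concentric cubes of side $L_{k-1}$ fill a proportion at least $1-C2^{-k}$ of $Q_k$.

\emph{Solid frame.} Let $F$ be $Q_k$ with the following sets removed: the set $\{d(\cdot,T)<g\}$, the open balls of radius $g$ centred at the cells, and the rooms. We have removed thin neighbourhoods of two trees and some cubes, all separated from each other and from $\partial Q_k$. As $d\geq2$, the set $F$ is connected.

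We now replace each solid by a finite set. Take a lattice $w+(5/M)\Z^d$, where the integer $M$ is not a multiple of $5$ and is so large that every point of $\R^d$ is within $\kappa$ of the lattice. The \emph{ordinary atoms} of a solid are the lattice points within distance $\kappa$ of it. We add three kinds of \emph{special atoms}.
\begin{itemize}
\item \emph{Joints.} Let $b$ and $b+ge_1$ be the centres of the two faces of a cut. The piston containing $b$ receives the atom $b+5\kappa e_1$. The other piston receives $b+(5\kappa+1+\delta/2)e_1$.

\item \emph{Locks.} On the face of a knob with outer normal $\nu\in\{\pm e_i\}$, choose a point at distance $12$ from the centre of the face, in a coordinate direction. Make the same choice for all knobs. Move this point by $5\kappa\nu$ to obtain an atom $y_\nu$ of the piston. The frame receives the atom $y_\nu+z_\nu$, where
\begin{gather*}
z_{-e_1}=-(1+a_0)e_1,\qquad z_{e_1}=(1+\delta+a_1)e_1,\\
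z_{\pm e_i}=\tfrac\delta2e_1\pm\sqrt{1-\delta^2/4}\;e_i\qquad(i\ge2).
\end{gather*}
The small numbers $a_0,a_1>0$ depend on the piston and are chosen below. For piston number $l$, both atoms associated with $\nu=e_2$ are then moved by $(l\delta/\ell)e_2$. The $2d$ frame atoms form lock number $l$.

\item \emph{Pins.} At a cell $q$, the piston receives the atom $q-(1+\varepsilon)e_1$. The frame receives the atoms $q+(1+\varepsilon)(3e_1\pm4e_i)/5$, $i\ge2$.
\end{itemize}
A \emph{contact} is the pair of atoms of a joint, or a pair $y_\nu,y_\nu+z_\nu$.

If $\delta,\varepsilon,a_0,a_1$ are set to zero, the special atoms of all levels occupy finitely many positions modulo $5\Z^d$, and those of one solid are more than $1.1$ apart. No two lattice points are at distance $1$, by the choice of $M$. For a generic $w$, no lattice point is at distance $0$ or $1$ from one of these positions. We can therefore fix $w$, and then $\rho$, so that the distance between distinct atoms of one solid is never in $[0,10\rho]\cup[1-10\rho,1+10\rho]$, whenever $\delta,\varepsilon,a_0,a_1\ll\rho$.

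Finally, each atom $y$ receives a \emph{partner} $y+w_y$. The lengths $\|w_y\|$ lie in $(\rho,2\rho)$ and are distinct for all the atoms of level $k$. For an atom of a contact, $w_y$ points directly away from the other atom. For a pin, it points directly away from the cell.

The atoms of a solid and their partners form a \emph{body}, which is either the frame or a piston. The distances within a body stay away from
\begin{equation}\label{eq:forb}
[0,\rho/2]\cup[1-3\rho,1].
\end{equation}
Two atoms of a body are \emph{bonded} if their distance is at most $1/10$. The bond graph of each body is connected.

\subsection{Geometry of a machine}

Choose a reference atom in each body. An \emph{$\eta$-copy} of a body with \emph{displacement} $t$ is obtained by translating the body by $t$, and then moving each point other than the reference atom by at most $\eta$.

In the next lemma, a piston in its own lock has a left and a right position. A piston of $\Gamma^+$ is \emph{at rest} on the left and \emph{moved} on the right. For $\Gamma^-$ the convention is the opposite.

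\begin{lemma}\label{lem:geo}
Let all the numbers $a_0,a_1$, and then $\eta$, be small enough. Consider an $\eta$-copy of the frame with displacement $0$, contained in a cube $D^+$ of side $L_k+10$.

\noindent(i) Let an $\eta$-copy of piston $l$ lie in $D^+$, at distance greater than $1$ from the frame. Then its knob is within $13\kappa$, in each coordinate, of the position of the knob of a piston $l'\ge l$. We say that it lies in lock $l'$. Two copies in the same lock are within distance $1$ of each other.

\noindent(ii) For an $\eta$-copy of given shape in its own lock, the displacements which keep it at distance greater than $1$ from the frame form two sets of positive volume: a \emph{left slot} near $0$ and a \emph{right slot} near $\delta e_1$. Two pistons in their slots are within distance $1$ if and only if one is the parent of the other, the parent is moved and the child is at rest.

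\noindent(iii) Let all the pistons be in their slots. The points of $Q_k$ outside the rooms, at distance greater than $1$ from all the bodies, form one \emph{cavity} for each cell $q$ whose piston is on the left. This cavity contains $B(q,\varepsilon/2)$ and is contained in $B(q,C\varepsilon)$.
\end{lemma}

\begin{proof}
We first study a lock with $a_0=a_1=\eta=0$. Suppose that $\|t\|_\infty\le13\kappa$ and $\|t-z_\nu\|\ge1$ for all $\nu$. Write $t=(t_1,t')$. The constraints for $\nu=\pm e_i$ give
\[
t_1(t_1-\delta)+\|t'\|^2\ge2\sqrt{1-\delta^2/4}\;|t_i|,\qquad i\ge2.
\]
As $\kappa$ is small, $t_1(t_1-\delta)\ge\|t'\|_\infty$. This excludes $0<t_1<\delta$. If $t_1<0$, it gives $\|t\|^2\le dt_1^2$, which contradicts the constraint $\|t\|^2+2t_1\ge0$ for $\nu=-e_1$. The case $t_1>\delta$ is symmetric. Hence $t\in\{0,\delta e_1\}$.

If piston $l$ is placed in a lock $l'<l$, the vector $z_{e_2}$ is replaced by $z_{e_2}-se_2$ with $0<s\le\delta$. This strengthens the constraint and excludes both solutions. By compactness, for small $a_0,a_1,\eta$ there is still no solution when $l'<l$, and all solutions are arbitrarily close to $\{0,\delta e_1\}$ when $l'=l$. In the latter case, $-a_0e_1/2$ and $(\delta+a_1/2)e_1$ satisfy all the constraints strictly.

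(i) Every point of a solid is within $\kappa$ of one of its atoms, so the translated solid piston does not meet $F$. It is connected, it is too wide for a room, and its knob is too thick for $D^+\setminus Q_k$. It therefore lies in $T+[-3,3]^d$. A cube of side $40$ in this set is within $3$ of a knob in each coordinate. Each face of that knob has a flat wall of $F$ opposite to it, at distance $g$. So the offset is at most $g-1+2\kappa+2\eta\le13\kappa$ in each coordinate, and the study of the lock gives $l'\ge l$. Two knobs in the same lock overlap, which proves the last claim.

(ii) Consider two points of different bodies, with zero displacements. Unless they are the atoms of one contact or their partners, their distance is at least $1+3\kappa$. Indeed, distinct solids are at least $g$ apart and ordinary atoms protrude by at most $\kappa$. Special atoms protrude by at most $5\kappa+2\delta$, except for the pins of the frame, which are more than $1.5$ away from the pistons. So for displacements of norm at most $2\delta$ only the contacts matter, and the partners lie behind their atoms. The study of the lock now gives the slots. At a joint, the distance between the two atoms is close to $1+\delta/2$, $1+3\delta/2$ or $1-\delta/2$. The last value occurs exactly when the parent is moved and the child is at rest.

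(iii) Let $y\in Q_k\setminus F$ be outside the rooms. If $y$ is within $1-2\kappa$ of a solid, then it is within distance $1$ of the corresponding copy. We call such a point \emph{covered}.

Suppose first that $y$ is at distance greater than $3$ from all cells, so that $d(y,T)<g$. Within distance $3$ of a cut, $T$ is a straight bar. There, $y$ is within $\sqrt{1+g^2}/2$ of a solid piston if $d(y,T)\le1/2$, and within $g-1/2$ of $F$ otherwise. Away from the cuts, $y$ is covered if $d(y,T)\le1-2\kappa$. Otherwise, consider the cube of the grid $5\Z^d$ containing $y$. Move inwards by $12\kappa$ each coordinate of $y$ which is within $2$ of a face. The distance to any other grid cube then either exceeds $2$ or has increased by at least $12\kappa$. The new point lies in $F$, so $y$ is covered.

Now let $y=q+v$ with $q$ a cell and $\|v\|\le3$. Here $T$ coincides with the half-space $\{v_1\le-1-5\kappa\}$, so $y$ is covered if $v_1\le-7\kappa$. If $v_1>-7\kappa$, put $v'=v+12\kappa e_1$. The point $q+\max(1,g/\|v'\|)v'$ lies in $F$, at distance at most $\max(12\kappa,1+34\kappa-\|v\|)$ from $y$. So $y$ is covered if $\|v\|>40\kappa$.

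There remains $\|v\|\le40\kappa$. The unit vectors $-e_1$ and $(3e_1\pm4e_i)/5$ positively span $\R^d$, so one of them has scalar product at least $c\|v\|$ with $v$. When the piston is on the left, the pins are within $\varepsilon/4$ of their original positions. If $y$ is at distance greater than $1$ from all of them, expanding the squared distance gives $\|v\|\le C\varepsilon$. Conversely, $B(q,\varepsilon/2)$ is at distance greater than $1$ from all the bodies. When the piston is on the right, its pin has advanced towards $y$ by about $\delta$. The bound $\|v\|\le C\varepsilon$ is still necessary, and now $B(q,C\varepsilon)$ is within distance $1$ of this pin, because $\varepsilon\ll\delta$.
\end{proof}

A \emph{$k$-machine} in a configuration is a family of its clusters, made of an $\eta$-copy of the frame and of an $\eta$-copy of each piston lying in its own lock. The \emph{cube} of the machine is $Q_k+t$, where $t$ is the displacement of the frame.

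\subsection{Choice of the slots}\label{sec:tune}

For a piston $S$ of order $j$, let $p_S=j^{-2}$. Trigger the pistons independently with these probabilities, and declare a piston moved if it or one of its ancestors is triggered. We call this the \emph{ideal law}. On the states allowed by Lemma~\ref{lem:geo}(ii), it is proportional to $\prod_{S\text{ moved}}o_S$, where
\[
o_S=\frac{p_S}{1-p_S}\prod_{S'\text{ child of }S}p_{S'}^{-1}.
\]
In a machine with given shapes, define the weights
\[
W_S(\text{right})=|\text{right slot}|,\qquad W_S(\text{left})=\int_{\text{left slot}}\ \prod_{\text{cells of }S}\big(1+\beta|\text{cavity}|\big)\,\dd t .
\]
For $\eta=0$, the volume of the left slot is a continuous positive function of $a_0$ alone, and tends to zero with $a_0$. The same holds for the right slot and $a_1$. The ratio of these volumes can thus be given any positive value, with $a_0,a_1$ arbitrarily small. As $a_0\to0$, the volume of a cavity converges to a constant, uniformly over the left slot. Finally, for fixed $a_0,a_1$, the weights converge as $\eta\to0$, uniformly in the shapes, by dominated convergence.

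We can therefore fix all the $a_0,a_1$, and then $\eta=\eta_k$, so that Lemma~\ref{lem:geo} holds and, for all shapes,
\begin{equation}\label{eq:tune}
\sum_S\left|\log\frac{W_S(\text{moved})}{o_S\,W_S(\text{rest})}\right|\le\log2 .
\end{equation}
We also take $10\eta_k$ smaller than all the differences between the lengths $\|w_y\|$ of level $k$.

\subsection{The interaction}

Let $\eta_k'>0$ be so small that $4n(S)\eta_k'\le\eta_k$ for every body $S$ of level $k$. Let $y$ be an atom of such a body $S$. A \emph{marker of type $y$}, or of level $k$, in $\bx$ is an ordered pair $(u,u')$ of points of $\bx$ with $\|u'-u-w_y\|<\eta_k'$. A \emph{fault} of level $k$ is such a marker together with either
\begin{itemize}
\item[(F1)] an atom $y'$ bonded to $y$, for which $\bx$ has no marker $(v,v')$ of type $y'$ with $\|v-u-(y'-y)\|<\eta_k'$; or
\item[(F2)] a point $v\in\bx$ with $\|v-u\|\le1-3\rho$ and $d(v-u,S-y)\ge\eta_k'$.
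\end{itemize}
Let $H(\bx)=0$ if some distance in $\bx$ lies in the set \eqref{eq:forb}, or if some pair is a marker at infinitely many levels. Let $H(\bx)=1$ otherwise. We shall take $\eta_k'$ so small that the sets of vectors $u'-u$ defining the markers of the successive levels have summable volumes. The second condition then concerns a null set.

Suppose that $H(\bx)=1$ and that $\bx$ has no fault of level $k$. Then \emph{every marker of level $k$ belongs to a cluster which is an $\eta_k$-copy of its body}. Indeed, by (F1) we find the copy by following a spanning tree of the bond graph. By \eqref{eq:forb}, a point of $\bx$ within distance $1$ of the copy is within $1-3\rho$ of one of its atoms. By (F2) it is within $3\eta_k<\rho/2$ of a point of the copy, and so equals this point. Since the lengths $\|w_y\|$ are distinct, the copy contains exactly one marker whose type is a reference atom of level $k$.

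Let $\bar n$ bound the number of points of a configuration with $H=1$ in a cube of side $L_k+10$. Give the reward $l$ to every marker whose type is the reference atom of piston $l$. Give the reward $\bar n^2\ell+1$ to every marker whose type is the reference atom of the frame. Define the integer
\[
s_k(\bx)=(\text{sum of the rewards})-\big(\bar n^2(\bar n^2\ell+1)+1\big)\times(\text{number of faults of level }k).
\]
For numbers $\tau_k>0$ chosen below, put
\begin{equation}\label{eq:f}
f(\bx)=\beta^{n(\bx)}H(\bx)\exp\Big(\sum_{k\ge1}\tau_ks_k(\bx)\Big).
\end{equation}
The sum has finitely many nonzero terms when $H(\bx)=1$, and $f(\bx)=0$ otherwise. A reward, or a fault (F1), depends only on the points in $B(u,1/5)$. A fault (F2) involves three points with mutual distances at most $1$. Also $s_k$ vanishes on singletons. Hence \eqref{eq:f} defines an admissible $\lambda$ with parameter $\beta$, where we set $\lambda(u,\bx)=0$ if $H(\bx_{B(u,1)}\cup u)=0$.

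Let $\mathcal D_k$ be the class of Borel sets $D$ with $D^-\subseteq D\subseteq D^+$, where $D^-$ and $D^+$ are concentric cubes of sides $L_k+6$ and $L_k+10$. Let $\mu_D$ be the law on configurations in $D$ with density proportional to $f$.

\begin{lemma}\label{lem:build}
The numbers $\eta_k'$ and $\tau_k$ can be chosen so that the following holds for all $k$ and all $D\in\mathcal D_k$. With $\mu_D$-probability at least $1-2^{-k}$, there is a $k$-machine and no marker of level greater than $k$.
\end{lemma}

\begin{proof}
We choose $\eta_1',\tau_1,\eta_2',\tau_2,\dots$ in this order. Let $f_k$ be given by \eqref{eq:f} with the sum stopped at $k$, and let $\mu_D^k$ be the corresponding law.

Consider configurations in $D$ with $H=1$. A fault makes $s_k$ negative. Without faults, $s_k$ is a sum of rewards of clusters which are copies of bodies. At most one of them is a frame, since two solid frames would overlap. The reward of the frame exceeds any possible total from pistons. If there is a frame, Lemma~\ref{lem:geo}(i) shows that the pistons contribute at most $1+\dots+\ell$, with equality only if each lock holds its own piston.

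So $s_k\le s^*:=\bar n^2\ell+1+\ell(\ell+1)/2$, and equality implies that there is a $k$-machine. Equality holds on a set of positive measure of configurations in $D^-$: take the exact bodies, with all the pistons inside their left slots, and perturb the points slightly. The function $f_{k-1}$ is bounded above and away from zero on the configurations in $D^+$ with $H=1$. For $\tau_k$ large we therefore have $\mu_D^k(s_k=s^*)\ge1-2^{-k-1}$, uniformly in $D\in\mathcal D_k$.

The laws $\mu_D^k$ have a hard core and uniformly bounded densities. For $k'>k$ we can thus take $\eta_{k'}'$ so small that a marker of level $k'$ has $\mu_D^k$-probability at most $2^{-k'-1}$. This puts finitely many conditions on each $\eta'_{k'}$. No body of level $k'$ fits in $D$, so such a marker forces a fault. Hence $f\le f_k$ in $D$, with equality when there is no marker of level greater than $k$. The event in the lemma has $\mu_D^k$-probability at least $1-2^{-k}$, and passing from $f_k$ to $f$ cannot decrease it.
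\end{proof}

\subsection{The stationary process}

A configuration in $D\in\mathcal D_k$ contains at most one $k$-machine. Condition $\mu_D$ on this machine. By \eqref{eq:mult}, the other points have a density proportional to $f$ in the part of $D$ at distance greater than $1$ from the machine. The intersection $D'$ of this part with a room belongs to $\mathcal D_{k-1}$, and is at distance greater than $1$ from the rest of it. The configuration in $D'$ thus has law $\mu_{D'}$, and Lemma~\ref{lem:build} applies again.

Sample $\mu_D$ in a cube $D$ of side $L_K+6$, and move the origin to an independent uniform point of $D$. Let $P_K$ be the resulting law. Let $E_k$ be the local event that $[-2^{-k}L_k,2^{-k}L_k]^d$ lies in the cube of a $k$-machine and contains no marker of level greater than $k$. Going down through the rooms from level $K$ to level $k$, we lose at level $k'$ an expected fraction at most $C2^{-k'}$ of the volume. Therefore
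\begin{equation}\label{eq:Ek}
P_K(E_k)\ge1-C2^{-k},\qquad K\ge k.
\end{equation}

Because of the hard core, $\lambda(u,\bx)$ is bounded by a constant depending on $k$ whenever $\bx_{B(u,1)}\cup u$ has no marker of level greater than $k$. Fix a bounded $\Lambda$, and let $\Pi_\Lambda$ be the unit rate Poisson law on it. Given the shift and $\bX_{\Lambda^c}$, the density of $\bX_\Lambda$ is at most $e^{|\Lambda|}f(\bx\cup\bY)/f(\bY)$. Since $2^{-k}L_k\to\infty$, we get for large $k$, all $K\ge k$ and every event $A$
\[
P_K(\bX_\Lambda\in A)\le C_{k,\Lambda}\Pi_\Lambda(A)+C2^{-k},
\]
with $C_{k,\Lambda}$ independent of $K$ and $A$. So the densities of $\bX_\Lambda$ are uniformly integrable. By the Dunford--Pettis theorem, a diagonal argument and Kolmogorov's extension theorem, a subsequence of $(P_K)$ converges on all local events to a law $P$.

A fixed translation changes $P_K$ by $o(1)$ in total variation, so $P$ is stationary. Let $h(u,\bx)$ be bounded and local, with bounded support in $u$. Multiply it by the indicator that $\bx_{B(u,1)}\cup u$ has no marker of level greater than $k$. Both sides of the GNZ formula are then expectations of bounded local functions. Under $P_K$ they differ by $o(1)$, the error coming from origins near $\partial D$. So they agree under $P$. Letting $k\to\infty$, and using monotone convergence and a monotone class argument, we see that $P$ is Gibbs for $\lambda$.

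The bound \eqref{eq:Ek} holds for $P$. By the Borel--Cantelli lemma,
\begin{equation}\label{eq:BC}
\mbox{almost surely, $E_k$ occurs for all large $k$.}
\end{equation}
Almost every ergodic component of $P$ is Gibbs for $\lambda$ and satisfies \eqref{eq:BC}. We replace $P$ by such a component. This is the process of Proposition~\ref{prop:example}.

\subsection{Length of the interval}

Given a large $n$, define $k$ by $2^{r_k+k+10}\le n<2^{r_{k+1}+k+11}$. Let $j$ be the largest integer with $2^{j+10}\le\min(n,2^{-k}L_k)$. By \eqref{eq:scales}, we have $r_k+k\le j<J_k$. Since $r_{k+1}=J_k+k+1$, we also have $2^j\ge c\,8^{-k}n$. So by \eqref{eq:m},
\begin{equation}\label{eq:mlow}
m:=m_j\ge c\,16^{-kd}|\Lambda_n|.
\end{equation}
As $n\to\infty$, the numbers $k,j,m$ tend to infinity, and $P(E_k)\to1$ by \eqref{eq:BC}.

We work on $E_k$. The machine in this event is unique, since two frames with overlapping cubes would be within distance $1$ of each other. The cavities have diameter less than $\rho/2$ and are far apart. So each contains at most one point, which is isolated.

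Condition on everything except the displacements of the pistons in their locks and the contents of the cavities; in particular the shapes are fixed. Changing these variables does not affect $E_k$. We apply Proposition~\ref{prop:exact} in a cube containing the whole machine, together with Lemma~\ref{lem:geo}. The states of the pistons then have a law proportional to $\prod_SW_S$ on the allowed states. Given the displacements, the cavities are occupied independently, each with probability at least
\[
\theta=\frac{\beta|B(0,\varepsilon/2)|}{1+\beta|B(0,\varepsilon/2)|}.
\]
By \eqref{eq:tune}, all probabilities and conditional probabilities of states are within a factor $2$ of their values under the ideal law. The ancestors of a piston have distinct orders, so each piston is moved with probability at most
\begin{equation}\label{eq:rare}
2\sum_{j'\ge r_k+k}(j')^{-2}\longrightarrow0 .
\end{equation}

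The roots of order $j$ form a grid with spacing $200\cdot2^j$. The cube $[-2^{j+10},2^{j+10}]^d$ lies in both $\Lambda_n$ and the cube of the machine. In each tree $\Gamma^\pm$ we can therefore select a piston of order $j$ which lies, with all its descendants and their cells, in $(\Lambda_n)_{\ominus10}$. The selection depends only on the position of the frame.

Let $N^\pm$ be the number of occupied cavities of this subtree. Let $\cG^\pm$ record everything except the displacements of its pistons and the contents of its cavities; outside $E_k$, it records all of $\bX$. Then $\cG^\pm\supseteq\cT$, and $N-N^\pm$ is $\cG^\pm$-measurable.

At rest, the cells of $\Gamma^+$ have cavities and those of $\Gamma^-$ do not. By \eqref{eq:rare} and the Markov and Chebyshev inequalities, with probability tending to one the parents of both selected pistons are at rest and
\[
N^+\ge\theta m/2,\qquad N^-\le\theta m/2.
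\]
When its parent is at rest, the selected piston is moved with conditional probability at least $1/(2j^2)$ given $\cG^\pm$. All its descendants are then moved. In $\Gamma^+$ this leaves no cavity, and in $\Gamma^-$ it creates $m$ cavities. For $h>0$ we obtain, using Jensen's inequality in the second case,
\[
\E[e^{-hN^+}\mid\cG^+]\ge\frac1{2j^2},\qquad\E[e^{hN^-}\mid\cG^-]\ge\frac{e^{h\theta m}}{2j^2}.
\]

Take $h=6\log j/(\theta m)$. In the notation of Lemma~\ref{lem:aux}, compute $M(-h)$ with $\cG^+$ and $M(h)$ with $\cG^-$. With probability tending to one, both are at least $e^{h\theta m/2}/(2j^2)=j/2$. The lemma, with $\gamma=j^{-1/2}$, gives
\[
P\big(\widehat I_n\subseteq[\beta e^{-h},\beta e^h]\big)\longrightarrow1 .
\]
Finally $j\le\log_2n$, so \eqref{eq:mlow} and \eqref{eq:scales} yield
\[
h\le\frac{C\,16^{kd}}\theta\,\frac{\log\log|\Lambda_n|}{|\Lambda_n|}\le\frac{C\,\omega_n}{\theta k}\,\frac{\log\log|\Lambda_n|}{|\Lambda_n|}.
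\]
Since $k\to\infty$ and $h\to0$, Proposition~\ref{prop:example} follows.\qed

\section{Auxiliary lemma}

\begin{lemma}\label{lem:aux}
Let $\bX$ be Gibbs in $\Lambda$ for an admissible $\lambda$. Let $\cG\supseteq\cT$ be a $\sigma$-field, let $h\ne0$ and $\gamma\in(0,1)$, and put
\[
M(h)=e^{-hN}\E[e^{hN}\mid\cG].
\]
The probability that $\widehat I_\Lambda$ meets $[\beta e^h,\infty)$ if $h>0$, or $(0,\beta e^h]$ if $h<0$, is at most
\[
\gamma+P\big(M(h)<2/(\alpha\gamma)\big).
\]
\end{lemma}

\begin{proof}
Let $h>0$. By Proposition~\ref{prop:exact}, $\pi_{\beta e^h}(j)=\pi_\beta(j)e^{hj}/\E[e^{hN}\mid\cT]$. By the conditional Markov inequality, $\E[e^{hN}\mid\cT]\ge\gamma\E[e^{hN}\mid\cG]$ with probability at least $1-\gamma$. On this event, for every $b\ge\beta e^h$,
\[
\pi_b([0,N])\le\pi_{\beta e^h}([0,N])\le\frac{e^{hN}}{\E[e^{hN}\mid\cT]}\le\frac1{\gamma M(h)} .
\]
So $b\notin\widehat I_\Lambda$ if $M(h)\ge2/(\alpha\gamma)$. For $h<0$, the same argument applies to $[N,\infty)$.
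\end{proof}

\end{document}
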